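\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\BM}{H^{\mathrm{BM}}}
\newcommand{\dist}{\operatorname{dist}}

\title[The topology of sets of minimizers]{The topology of sets of minimizers under the {\L}ojasiewicz gradient inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a function of class $C^r$, $r\ge2$, that satisfies the {\L}ojasiewicz gradient inequality with exponent $1-1/r$ near its zero set $\Sigma$, for instance its set of minimizers. This covers $C^\infty$-functions with any exponent less than $1$. Although $\Sigma$ need not be triangulable, we prove that the theorems of Borel--Haefliger and Sullivan on real analytic sets hold for it: $\Sigma$ has a fundamental class modulo $2$, and its local Euler characteristics are odd. Its local homology modulo $2$ is determined by the $r$th Taylor polynomial. Consequently, if such an inequality holds on every sublevel set of a $C^r$-function on $\R^n$ with infimum $0$, then the set of minimizers is a single point or is unbounded. Neither the smoothness nor the exponent can be relaxed.
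\end{abstract}

\maketitle

\section{Introduction}

What can the set of minimizers of a differentiable function look like when the minimum is governed by Taylor polynomials of a fixed degree? Let $f$ be of class $C^r$, $r\ge2$, with minimum value $0$, and put $\Sigma:=f^{-1}(0)$. Ph\d{a}m \cite{Pham} studied perturbations of $f$ whose $r$th Taylor polynomials vanish along $\Sigma$, by means of the inequalities
\begin{equation}\label{E1}
f(x)\ge c\,\dist(x,\Sigma)^r\qquad\text{and}\qquad\|\nabla f(x)\|\ge c\,\dist(x,\Sigma)^{r-1}.
\end{equation}
Both follow from the {\L}ojasiewicz gradient inequality
\begin{equation}\label{E2}
\|\nabla f(x)\|\ge c\,|f(x)|^{1-\frac1r},
\end{equation}
a standard hypothesis in the analysis of descent methods \cite{ABS}. No structure is assumed for $\Sigma$ in these conditions. Three cases indicate what to expect from \eqref{E2}.

\begin{example}\label{Ex1}
(i) If $r=2$, then $\Sigma$ is a manifold without boundary \cite{RB}; see \cite{Feehan} for analytic $f$. As a result, if \eqref{E2} holds on all of $\R^n$ and $\Sigma$ is bounded, then the minimizer is unique \cite{BenNejma,BCRe}. Weaker global inequalities, still with exponent $1/2$ near $\Sigma$, are treated in \cite{Sontag}.

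(ii) If $f$ is analytic, then \eqref{E2} holds locally for some $r$ \cite{Loj}. Now $\Sigma$ may be singular. However, it is a cycle modulo $2$ by a theorem of Borel and Haefliger \cite{BH}, and its links have even Euler characteristic by a theorem of Sullivan \cite{Sullivan}.

(iii) The function $f(x):=\max\{|x|-1,0\}^s$ on $\R$ satisfies the gradient inequality with exponent $1-1/s$. Its set of minimizers, the interval $[-1,1]$, has none of the above properties. For $s=r$ the function is of class $C^{r-1,1}$, and for real $s>r$ it is of class $C^r$.
\end{example}

We show that the last example marks the exact threshold. If $f$ is of class $C^r$ and satisfies \eqref{E2} near its zero set, then both conclusions in (ii) hold, and the local homology of the zero set modulo $2$ can be read from the $r$th Taylor polynomial (Theorem~\ref{Main}). Here $f$ is allowed to change sign. The uniqueness theorem in (i) then extends from $r=2$ to every $r$ (Corollary~\ref{Unique}). In particular, a coercive $C^\infty$-function on $\R^n$ has exactly one minimizer if all its critical points are global minimizers and a gradient inequality with some exponent less than $1$ holds near each of them.

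The theorem cannot be deduced from the analytic case by a homeomorphism, because $\Sigma$ need not be triangulable (Example~\ref{Wild}). It fails if \eqref{E2} is replaced by \eqref{E1}. In fact, if $r$ is allowed to be large, the first inequality in \eqref{E1} excludes no compact polyhedron (Proposition~\ref{Flex}).

For non-analytic $f$ and $r>2$, the closest results that we know of are Thom's theorem that smooth points are dense in the zero set of a {\L}ojasiewicz ideal \cite{Thom}, and the existence of mapping cylinder neighbourhoods of $\Sigma$ \cite{CG}. Both of these properties are shared by an interval.

Our proof uses several classical ideas. They are the gradient retraction of {\L}ojasiewicz \cite{Loj}, Kuo's horn-neighbourhoods \cite{Kuo}, the computation of Euler characteristics of links by Morse theory (compare \cite{Szafraniec}), and the extension of a cycle across a singular set \cite{BH}. Since no stratification is available, we work, as Thom did, at a generic point of the set where the conclusion fails. The main step is to show that the degree of a projection of $\Sigma$ near such a point can be computed from the Taylor polynomial.

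Section~\ref{S2} collects facts on semialgebraic sets and homology. Section~\ref{S3} contains the theorem, its consequences and the examples.

\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
The closed ball with centre $x$ and radius $\rho$ is $\B_\rho(x)$, and $\B_\rho:=\B_\rho(0)$. We put $t_\pm:=\max\{\pm t,0\}$. Given a linear map $\pi\colon\R^n\to\R^j$ and sets $Y\subset\R^n$, $A\subset\R^j$, we write $Y|A:=Y\cap\pi^{-1}(A)$. A statement holds \emph{for $0<\rho\ll\epsilon\ll1$} if, for every sufficiently small $\epsilon>0$, it holds for all $\rho>0$ below a bound depending on $\epsilon$.

Dimension means covering dimension. A $k$-dimensional separable metric space that is a countable union of closed sets has a $k$-dimensional member in this union, and a $k$-dimensional subset of $\R^k$ has interior points \cite{HW}. A \emph{$k$-point} of a space is a point with an open neighbourhood homeomorphic to $\R^k$.

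\subsection{Semialgebraic sets}
We use the Tarski--Seidenberg theorem, cylindrical decompositions, the local conic structure of semialgebraic sets, and the following two results; see \cite[Chapters 2 and 9]{BCR}.
\begin{enumerate}[(S1)]
\item (Hardt) The target of a continuous semialgebraic map has a finite semialgebraic partition such that the map is a trivial bundle over each piece.
\item A real algebraic set of dimension at most one has an even number of half-branches at each point.
\end{enumerate}

Let $P$ be a polynomial on $\R^n$ of degree at most $r$, and let $Y\subset\R^n$ be compact and semialgebraic. For $\rho\ne0$ put
\[
P_\rho(u):=\rho^{-r}P(\rho u),\qquad Y(\epsilon,\rho):=\{u\in Y\mid |P_\rho(u)|\le\epsilon\}.
\]
By (S1), the Euler characteristic of $Y(\epsilon,\rho)$ is a semialgebraic function of $(\epsilon,\rho)$ with finitely many values. It is therefore constant for $0<\rho\ll\epsilon\ll1$, and we denote this constant by $\chi_P(Y)$. If $Y$ varies in a semialgebraic family, then $\chi_P(Y)$ is a semialgebraic function of $P$ and the parameters, by (S1) and the Tarski--Seidenberg theorem.

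\begin{lemma}\label{Good}
Let $\pi\colon\R^n\to\R^j$ be linear. Every nonempty open subset of $\R^j$ contains a closed ball $D$ such that, for all sufficiently small $0<\epsilon<\epsilon'$ and then all sufficiently small $\rho>0$:
\begin{enumerate}[{\rm(i)}]
\item $\pi\colon Y(\epsilon,\rho)|D\to D$ is a trivial bundle, possibly with empty fibre;
\item $Y(\epsilon',\rho)|D$ deformation retracts onto $Y(\epsilon,\rho)|D$ along the fibres of $\pi$.
\end{enumerate}
\end{lemma}

We call such a ball \emph{good}. For $j=0$ the lemma says that $Y(\epsilon',\rho)$ deformation retracts onto $Y(\epsilon,\rho)$.

\begin{proof}
Apply (S1) to the map $(u,\epsilon,\rho)\mapsto(\pi(u),\epsilon,\rho)$, defined for $\rho>0$ and $u\in Y(\epsilon,\rho)$, and to the map $(u,\rho)\mapsto(\pi(u),|P_\rho(u)|,\rho)$ on $Y\times(0,\infty)$. Refine the two partitions to a cylindrical decomposition of $\R^j\times\R\times\R$. For each open cell $\Omega\subset\R^j$, both maps are trivial over a set
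\[
\{(w,\epsilon,\rho)\mid w\in\Omega,\ 0<\epsilon<\epsilon_0(w),\ 0<\rho<\rho_0(w,\epsilon)\},
\]
where $\epsilon_0$ and $\rho_0$ are continuous and positive. For a closed ball $D\subset\Omega$, this set contains $D\times[\epsilon,\epsilon']\times\{\rho\}$ when $\epsilon'$ and then $\rho$ are small. The first map gives (i) and the second gives (ii). The union of the open cells is dense, so the lemma follows.
\end{proof}

\subsection{Borel--Moore homology}
All coefficients are in $\mathbb Z_2$. Singular homology is denoted by $H_*$, and $\widetilde H_{-1}(\emptyset)=\mathbb Z_2$. For a locally compact separable metric space $Y$, the group $\BM_i(Y)$ is the dual of the \v Cech cohomology with compact supports $H^i_c(Y)$. The following facts are standard; see \cite[\S1]{BH} and \cite[Chapter V]{Bredon}.
\begin{enumerate}[(H1)]
\item Classes can be pushed forward by proper maps and restricted to open sets. For closed $B\subset Y$ there is a natural exact sequence
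\[
\cdots\to\BM_i(B)\to\BM_i(Y)\to\BM_i(Y\setminus B)\xrightarrow{\partial}\BM_{i-1}(B)\to\cdots.
\]
On compact pairs, $(Y,B)\mapsto\BM_*(Y\setminus B)$ is a homotopy invariant functor. For a compact retract of a manifold, $\BM_*=H_*$.
\item If $\dim Y\le k$, then $\BM_i(Y)=0$ for $i>k$, and $V\mapsto\BM_k(V)$ is a sheaf on $Y$. So a class of degree $k$ has a germ at each point, and a closed support.
\item For a $k$-manifold $Y$, $\BM_k(Y)$ is the group of locally constant functions $Y\to\mathbb Z_2$. For a compact polyhedron $F$, $\BM_{i+j}(\R^j\times F)\cong H_i(F)$.
\end{enumerate}
It follows that $\BM_k(A)=0$ for every proper closed subset $A$ of an open ball in $\R^k$.

\begin{definition}
Let $\dim Y\le k$. A class in $\BM_k(Y)$ is a \emph{fundamental class} if its germ at every $k$-point of $Y$ is nonzero.
\end{definition}

\section{The main result and its corollaries}\label{S3}

Let $U\subset\R^n$ be open, let $f\colon U\to\R$ be continuous, and assume that $\Sigma:=f^{-1}(0)$ is nonempty. Our hypothesis is the following.
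\begin{itemize}
\item[(\L)] Every point of $\Sigma$ has a neighbourhood on which, for some integer $r\ge2$ and some $c>0$, the function $f$ is of class $C^r$ and satisfies \eqref{E2}.
\end{itemize}
A $C^\infty$-function satisfying $\|\nabla f\|\ge c|f|^\theta$ locally, with $\theta<1$, has this property: take $r\ge1/(1-\theta)$. Near a local minimizer with value $0$, the set $\Sigma$ is the set of minimizers. The $r$th Taylor polynomial of $f$ at $z$ is denoted by $T^rf(z)$.

We first recall the retraction of \cite{Loj}.

\begin{lemma}\label{Flow}
Assume {\rm(\L)}. Each $z\in\Sigma$ has a neighbourhood $N$ with a homotopy $h_t\colon N\to U$, $0\le t\le1$, and a constant $C$ such that $h_0=\mathrm{id}$, $h_1(N)\subset\Sigma$, and
\[
|f(h_t(x))|\le|f(x)|,\qquad\|h_t(x)-x\|\le C|f(x)|^{1/r}.
\]
In particular, $\dist(x,\Sigma)\le C|f(x)|^{1/r}$ on $N$.
\end{lemma}

\begin{proof}
Put $g:=|f|^{1/r}$ and $C:=r/c$. Near $z$ and off $\Sigma$, the field $-\nabla g/\|\nabla g\|^2$ is of class $C^1$, has norm at most $C$, and decreases $g$ at unit rate. For $x$ near $z$ and $t<1$, let $h_t(x)$ be the position of its trajectory from $x$ at time $tg(x)$, with $h_t(x):=x$ on $\Sigma$. Since $\|h_t(x)-h_s(x)\|\le Cg(x)|t-s|$, the map is continuous and extends continuously to $t=1$.
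\end{proof}

\begin{theorem}\label{Main}
Assume {\rm(\L)} and let $k:=\dim\Sigma$.
\begin{enumerate}[{\rm(i)}]
\item The set $\Sigma$ has $k$-points and carries a unique fundamental class. In particular, $\BM_k(\Sigma)\ne0$.
\item Let $z\in\Sigma$, let $r$ be as in {\rm(\L)} at $z$, and put
\[
L:=\{x\in\R^n\mid\|x-z\|=\rho,\ |T^rf(z)(x)|\le\epsilon\rho^r\}.
\]
For $0<\rho\ll\epsilon\ll1$, the number $\chi(L)$ is even and
\[
H_i(\Sigma,\Sigma\setminus\{z\})\cong\widetilde H_{i-1}(L)\quad\text{for all }i.
\]
In particular, $\sum_i(-1)^i\dim H_i(\Sigma,\Sigma\setminus\{z\})$ is defined and odd.
\end{enumerate}
\end{theorem}

Both parts rest on a parity property of polynomials.

\begin{lemma}\label{Parity}
Let $P$ be a polynomial of degree at most $r$. Let $M$ be the unit sphere, or the union $A\cup(-A)$, where $A$ is an affine subspace not containing $0$. Put $Y:=M\cap\B_R$. If $Y(\epsilon,\rho)\subset\B_{R/2}$ for $0<\rho\ll\epsilon\ll1$, then $\chi_P(Y)$ is even.
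\end{lemma}

\begin{proof}
For $a\in\R^n$ and $\rho\ne0$, define $q_\rho\colon M\to\R$ by
\[
q_\rho(u):=P_\rho(u)^2+\rho\langle a,u\rangle.
\]
Note that $q_{-\rho}(-u)=q_\rho(u)$. For each $\rho\neq0$, Sard's theorem shows that $q_\rho$ is a Morse function for almost all $a$. By Fubini's theorem we can fix $a$ so that $q_\rho$ is Morse for almost all $\rho$. The exceptional set is semialgebraic, hence finite. Let $E$ be its union with $\{0\}$, and put
\[
\Gamma:=\{(\rho,u,q_\rho(u))\mid\rho\notin E,\ u\text{ is a critical point of }q_\rho\}.
\]
This set has finite fibres over the $\rho$-axis and is a difference of algebraic sets. So its Zariski closure has dimension at most one and differs from $\Gamma$ by finitely many points.

Let $n_+(u)$ and $n_-(u)$ count the half-branches of $\Gamma$ at $(0,u,0)$ on which $\rho>0$ and $\rho<0$, respectively. By (S2), $n_+(u)+n_-(u)$ is even. By symmetry, $n_-(u)=n_+(-u)$. Since $0\notin M$, the finite sum $\sigma:=\sum_{\|u\|<R}n_+(u)$ is even.

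For small $\rho>0$, the critical points of $q_\rho$ in $Y$ form finitely many semialgebraic curves. Along each of them, the critical value has a limit in $[0,\infty]$ as $\rho\to0$. The curves with limit $0$ end in $\B_{R/2}$ by hypothesis, so there are exactly $\sigma$ of them.

Put $Y'(\epsilon):=\{u\in Y\mid q_\rho(u)\le\epsilon^2\}$. For $0<\rho\ll\epsilon\ll1$ we have
\[
Y'(\epsilon)\subset Y(2\epsilon,\rho)\subset Y'(3\epsilon)\subset Y(4\epsilon,\rho)\subset\B_{R/2}.
\]
Moreover, $Y'(3\epsilon)$ contains exactly $\sigma$ critical points, all with value less than $\epsilon^2$. By Morse theory, $\chi(Y'(3\epsilon))$ is even and the inclusion $Y'(\epsilon)\subset Y'(3\epsilon)$ is a homotopy equivalence. The inclusion $Y(2\epsilon,\rho)\subset Y(4\epsilon,\rho)$ is one too, by Lemma~\ref{Good}. Hence the inclusion $Y(2\epsilon,\rho)\subset Y'(3\epsilon)$ is both surjective and injective on homology, and $\chi_P(Y)$ is even.
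\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}{\rm(ii)}]
We may take $z=0$. Put $P:=T^rf(0)$. Lemma~\ref{Parity}, applied to the unit sphere with $R=2$, shows that $\chi(L)$ is even.

Consider the horn-neighbourhoods $\mathcal H_\epsilon:=\{x\mid|P(x)|\le\epsilon\|x\|^r\}$. Fix a small $\epsilon$ with $C(2\epsilon)^{1/r}\le1/2$, and put $\epsilon':=(2^{r+1}+1)\epsilon$. Near $0$ we have $|f(x)-P(x)|\le\epsilon\|x\|^r$. So $\Sigma\subset\mathcal H_\epsilon$ near $0$. For $x\in\mathcal H_\epsilon$ near $0$, Lemma~\ref{Flow} gives $\|h_t(x)\|\ge\|x\|/2$ and $h_t(x)\in\mathcal H_{\epsilon'}$. We obtain maps of germs
\[
\Sigma\hookrightarrow\mathcal H_\epsilon\xrightarrow{\ h_1\ }\Sigma\hookrightarrow\mathcal H_{\epsilon'}.
\]
The composite of the first two is the identity. The composite of the last two is homotopic to the inclusion, through maps that send only $0$ to $0$.

By the local conic structure, $H_i(\mathcal H_\epsilon,\mathcal H_\epsilon\setminus\{0\})\cong\widetilde H_{i-1}(L)$ for small $\rho$. These isomorphisms are compatible with the inclusion $\mathcal H_\epsilon\subset\mathcal H_{\epsilon'}$, which therefore induces an isomorphism on local homology by Lemma~\ref{Good}. Thus $h_1$ is surjective and injective on local homology.
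\end{proof}

The next four lemmas are local. In them we assume that $f$ is of class $C^r$ and satisfies \eqref{E2} on all of $U$, and that $\dim\Sigma\le k\le n$.

Let $m$ be a positive integer. A surjective linear map $\pi\colon\R^n\to\R^j$ is \emph{$m$-admissible} at $z\in\Sigma$ if
\begin{equation}\label{Adm}
\|x-z\|\le m\big(\|\pi(x-z)\|+|f(x)|^{1/r}\big)\quad\text{for all }x\in U\text{ with }\|x-z\|<\tfrac1m.
\end{equation}
For fixed $\pi$ and $m$, these points $z$ form a closed subset $\Sigma_{\pi,m}$ of $\Sigma$. To such a point we attach
\[
P(x):=T^rf(z)(z+x),\qquad f_\rho(u):=\rho^{-r}f(z+\rho u),\qquad Y:=\B_{4m}.
\]
By Taylor's theorem, $f_\rho-P_\rho\to0$ uniformly on $Y$ as $\rho\to0$. For small $\rho>0$ and $u\in Y$, inequality \eqref{Adm} gives
\begin{equation}\label{Inside}
\|\pi(u)\|\le1\ \text{ and }\ |f_\rho(u)|\le1\quad\Longrightarrow\quad\|u\|\le2m.
\end{equation}
Suppose $j\ge1$. Let $D$ be a good ball for $(P,Y,\pi)$ inside the unit ball of $\R^j$. Let $D'$ and $D''$ be the concentric open balls with one half and one quarter of its radius. Put
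\[
X_\epsilon:=Y(\epsilon,\rho)|D\cong D\times F,\qquad Z:=\{u\in Y\mid f_\rho(u)=0\}|D,
\]
where $F$ is the fibre over the centre of $D$. For $0<\rho\ll\epsilon\ll1$ we have $Z\subset X_\epsilon$. By \eqref{Inside}, $z+\rho(Z|D')$ is an open subset of $\Sigma$.

\begin{lemma}\label{Compare}
For $0<\rho\ll\epsilon\ll1$ and every connected component $X$ of $X_\epsilon$, the restriction from $(Z\cap X)|D'$ to $(Z\cap X)|D''$ factors as
\[
\BM_*((Z\cap X)|D')\xrightarrow{\ \alpha\ }\BM_*(X|D')\xrightarrow{\ \beta\ }\BM_*((Z\cap X)|D''),
\]
where $\alpha$ is induced by inclusion and $\beta$ is injective. Consequently, $H_i(F)=0$ for $i>k-j$.
\end{lemma}

\begin{proof}
Let $\widetilde X$ be the component of $X_{3\epsilon}$ containing $X$. It deformation retracts onto $X$ along the fibres of $\pi$, and $Z\cap\widetilde X=Z\cap X$.

Take $\rho$ so small that $|f_\rho-P_\rho|\le\epsilon$ on $Y$. The rescaled homotopy
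\[
\widetilde h_t(u):=\rho^{-1}\big(h_t(z+\rho u)-z\big)
\]
fixes $Z$ and does not increase $|f_\rho|$. It moves points of $X$ by at most $C(2\epsilon)^{1/r}$, a bound independent of $\rho$. By \eqref{Inside}, for small $\epsilon$ the paths starting in $X|\overline{D'}$ stay in $Y|D$. Along them $|P_\rho|\le3\epsilon$, so they stay in $\widetilde X$. The paths starting over $\partial D'$ never lie over $D''$. Thus $\widetilde h_t$ is a homotopy of maps of compact pairs
\[
\big(X|\overline{D'},\,X|\partial D'\big)\longrightarrow\big(\widetilde X,\,\widetilde X|(D\setminus D'')\big).
\]
The map $\widetilde h_1$ takes values in $Z\cap X$, and so it induces a homomorphism $\beta$ as in the statement. Since $\widetilde h_1$ fixes $Z$, the composite $\beta\alpha$ is the restriction.

By homotopy invariance, $\beta$ followed by the inclusion into $\widetilde X|D''$ is the natural map $\BM_*(X|D')\to\BM_*(\widetilde X|D'')$. This map is an isomorphism because $D$ is good. Hence $\beta$ is injective. The last assertion follows from (H2) and (H3).
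\end{proof}

\begin{lemma}\label{Project}
The set $\Sigma$ is the union of the countably many sets $\Sigma_{\pi,m}$ with $\pi\colon\R^n\to\R^k$ given by a rational matrix.
\end{lemma}

\begin{proof}
Fix $z\in\Sigma$. Let $W$ be the tangent cone at $z$, that is, the set of limits of $(x_i-z)/\rho_i$ with $x_i\in\Sigma$ and $\rho_i\downarrow0$.

A surjection $\pi$ with $W\cap\ker\pi=\{0\}$ is $m$-admissible at $z$ for some $m$. Otherwise there are points $x_i\to z$, $x_i\neq z$, for which $\pi(x_i-z)$ and $|f(x_i)|^{1/r}$ are $o(\|x_i-z\|)$. The same then holds for $\dist(x_i,\Sigma)$ by Lemma~\ref{Flow}. So any cluster point of $(x_i-z)/\|x_i-z\|$ lies in $W\cap\ker\pi$, which is impossible.

Choose $\pi\colon\R^n\to\R^j$ with $W\cap\ker\pi=\{0\}$ and $j$ minimal. We claim that $j\le k$, and may suppose $j\ge1$. The closed cone $\pi(W)$ meets every line through $0$ in a nonzero point, since otherwise we could divide by that line and lower $j$. Thus $\pi(W)\cup(-\pi(W))=\R^j$, and $\pi(W)$ has interior points.

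Choose a good ball $D\subset\pi(W)$ inside the unit ball, and a point $u\in W$ over its centre. By \eqref{Adm}, $\|u\|\le m$. There are $\rho_i\downarrow0$ and $u_i\to u$ with $f_{\rho_i}(u_i)=0$. So $F\ne\emptyset$ for $\rho=\rho_i$ and large $i$. Then $H_0(F)\ne0$, and Lemma~\ref{Compare} gives $j\le k$.

Finally, add $k-j$ independent coordinates to $\pi$ and approximate the result by a rational map. The condition $W\cap\ker\pi=\{0\}$ is preserved.
\end{proof}

If $k=0$, then Lemma~\ref{Project} and \eqref{Adm} show that $\Sigma$ is discrete, and Theorem~\ref{Main}(i) is clear. From now on $k\ge1$.

For $b\in\Sigma_{\pi,m}$, let $Q\subset\R^k$ be the open ball with centre $\pi(b)$ and small radius $\delta$, and put
\begin{equation}\label{Cyl}
S:=\{x\in\Sigma\mid\|x-b\|<1/m,\ \pi(x)\in Q\}.
\end{equation}
By \eqref{Adm}, $S\subset\B_{m\delta}(b)$. So for small $\delta$, the set $S$ is a small open neighbourhood of $b$ in $\Sigma$, its diameter is less than $1/m$, and $\pi\colon S\to Q$ is proper. Moreover,
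\begin{equation}\label{Single}
\|x-z\|\le m\|\pi(x-z)\|\quad\text{for all }x\in S,\ z\in S\cap\Sigma_{\pi,m}.
\end{equation}
In particular, each point of $S\cap\Sigma_{\pi,m}$ is the only point of $S$ in its fibre.

\begin{lemma}\label{Support}
If $V\subset\Sigma$ is open, then the support of every nonzero class in $\BM_k(V)$ contains a $k$-point. Hence $V$ has at most one fundamental class.
\end{lemma}

\begin{proof}
Let $B$ be the support. By Lemma~\ref{Project} and Baire's theorem, some nonempty relatively open subset of $B$ lies in one set $\Sigma_{\pi,m}$. Take $b$ in this subset, and $S\subset V$ as in \eqref{Cyl} with $B\cap S\subset\Sigma_{\pi,m}$.

The class is nonzero on $S$ and zero on $S\setminus B$, so $\BM_k(B\cap S)\ne0$. By \eqref{Single}, $\pi$ embeds $B\cap S$ as a closed subset of $Q$, which must therefore be all of $Q$. Using \eqref{Single} again, we get $S=B\cap S\cong Q$. So $b$ is a $k$-point.

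Two fundamental classes have the same germ at every $k$-point, so their difference is zero.
\end{proof}

\begin{lemma}\label{Degree}
In the setting of Lemma~\ref{Compare}, let $j=k$ and $0<\rho\ll\epsilon\ll1$. If $Z|D'$ has a fundamental class $\mu$, then $\pi_*\mu$ is the constant function $\chi(F)\bmod2$ on $D'$.
\end{lemma}

\begin{proof}
By Lemma~\ref{Compare}, $H_i(F)=0$ for $i>0$. So $\chi(F)$ is the number of components $X$ of $X_\epsilon$. For each of them, $\pi_*\colon\BM_k(X|D')\to\BM_k(D')=\mathbb Z_2$ is an isomorphism.

Since $\beta$ is injective, $\BM_k((Z\cap X)|D'')\ne0$. By Lemma~\ref{Support}, the set $(Z\cap X)|D''$ contains a $k$-point. So the part $\mu_X$ of $\mu$ lying in $X$ satisfies $\beta\alpha(\mu_X)\ne0$. Hence $\alpha(\mu_X)\ne0$ and $\pi_*\mu_X=1$. Now sum over $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}{\rm(i)}]
By Lemma~\ref{Project}, $\Sigma$ is a countable union of compact sets, each contained in some $\Sigma_{\pi,m}$ and of diameter less than $1/m$. One of them, say $K$, has dimension $k$. The map $\pi$ embeds $K$ in $\R^k$, so $\pi(K)$ has an interior point $\pi(b)$ with $b\in K$. For small $\delta$, \eqref{Single} shows that the neighbourhood \eqref{Cyl} of $b$ lies in $K$ and is homeomorphic to $Q$. Thus $k$-points exist.

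By Lemma~\ref{Support} and (H2), local fundamental classes are unique and glue together. Let $B$ be the set of points of $\Sigma$ that have no open neighbourhood carrying a fundamental class. Then $B$ is closed, $B$ contains no $k$-point, and $\Sigma\setminus B$ has a fundamental class $\mu$. We suppose that $B\ne\emptyset$ and derive a contradiction. We may shrink $U$ so that the preceding lemmas apply.

\smallskip
\emph{Step 1: choice of a generic point of $B$.} By Baire's theorem, a nonempty relatively open set $B_1\subset B$ lies in some $\Sigma_{\pi,m}$, with $\pi\colon\R^n\to\R^k$. For $z\in B_1$ and $w\in\R^k$ with $0<\|w\|<1$, put
\[
e_z(w):=\chi_P\big(\B_{4m}\cap\pi^{-1}(w)\big),\quad\text{where }P(x):=T^rf(z)(z+x).
\]
In view of \eqref{Inside}, Lemma~\ref{Parity} applies to $M=\pi^{-1}(\{w,-w\})$ and $R=4m$. It gives
\begin{equation}\label{Sym}
e_z(w)\equiv e_z(-w)\pmod2.
\end{equation}

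For $\nu\in\{0,1\}$, let $G^\nu_z$ be the interior of the set of $w$ with $e_z(w)\equiv\nu\pmod 2$. Since $e_z$ is semialgebraic, $G^0_z$ and $G^1_z$ are not both empty. The condition $G^0_z\ne\emptyset$ is a semialgebraic condition on $P$, and $P$ depends continuously on $z$. So $B_1$ is a finite union of locally closed sets, on each of which this condition always holds or always fails. One of these sets has interior points in $B_1$.

We thus obtain a nonempty relatively open set $B_2\subset B_1$ and a fixed $\nu$ such that $G^\nu_z\ne\emptyset$ for all $z\in B_2$. Take $b\in B_2$, and take $S$ and $Q$ as in \eqref{Cyl} with $B\cap S\subset B_2$.

\smallskip
\emph{Step 2: the degree of $\mu$ is constant.} Put $A:=\pi(B\cap S)$, a closed subset of $Q$. By \eqref{Single}, $\pi$ maps $B\cap S$ homeomorphically onto $A$, and it maps $S\setminus B$ properly to $Q\setminus A$. So $\pi_*\mu$ is a locally constant function on $Q\setminus A$. We claim that it equals $\nu$ at every $y\in Q\setminus A$ with $\|y-\pi(b)\|<\delta/2$.

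Let $\pi(z)$, with $z\in B\cap S$, be a point of $A$ nearest to $y$. The open ball $O$ with centre $y$ and with $\pi(z)$ on its boundary lies in $Q\setminus A$. By \eqref{Sym}, the nonempty open set $G^\nu_z$ is symmetric about $0$. It therefore meets the half-space $\{w\mid\langle w,y-\pi(z)\rangle>0\}$. Choose a ball $D$ in this intersection that is good for the data attached to $z$.

For small $\rho$ we have $\pi(z)+\rho D\subset O$. By \eqref{Single}, and since $S$ is open in $\Sigma$,
\[
S|(\pi(z)+\rho D')=z+\rho(Z|D').
\]
The class $\mu$ restricts to a fundamental class of this set. By Lemma~\ref{Degree}, $\pi_*\mu$ equals $\chi(F)\equiv\nu$ on $\pi(z)+\rho D'$. Since $O$ is connected, the claim follows.

\smallskip
\emph{Step 3: extension across $B$.} Replace $\delta$ by $\delta/2$. Then $\pi_*\mu$ is constant on $Q\setminus A$, so it extends to $Q$, and $\partial\pi_*\mu=0$ in $\BM_{k-1}(A)$. Since $\pi\colon B\cap S\to A$ is a homeomorphism, naturality gives $\partial\mu=0$ in $\BM_{k-1}(B\cap S)$. Hence $\mu$ extends from $S\setminus B$ to $S$. The extension is a fundamental class, because $B$ contains no $k$-point. This contradicts $b\in B$.
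\end{proof}

The argument is local, and (\L) is invariant under smooth changes of coordinates. So Theorem~\ref{Main}(i) also holds on smooth manifolds. Its main consequence for optimization is the following.

\begin{corollary}\label{Unique}
Let $\mathcal M$ be a connected complete Riemannian manifold. Let $f\colon\mathcal M\to\R$ be of class $C^r$, $r\ge2$, with $\inf f=0$. Assume that \eqref{E2} holds on each sublevel set, with a constant $c>0$ that may depend on the level. Then $\Sigma\ne\emptyset$, and if $\Sigma$ is compact, then
\[
\dim\Sigma=\max\{i\mid H_i(\mathcal M)\ne0\}.
\]
For $\mathcal M=\R^n$, the set $\Sigma$ is a single point or is unbounded.
\end{corollary}

\begin{proof}
By completeness, the construction in Lemma~\ref{Flow} works on all of $\mathcal M$ and gives a deformation retraction onto $\Sigma$. If $\Sigma$ is compact, then $\BM_*(\Sigma)=H_*(\Sigma)\cong H_*(\mathcal M)$. The formula now follows from Theorem~\ref{Main}(i) and (H2). For $\mathcal M=\R^n$, a compact $\Sigma$ is thus connected and zero-dimensional.
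\end{proof}

\begin{corollary}
Let $f\colon\R^n\to\R$ be a coercive $C^\infty$-function whose critical points are all global minimizers. Assume that near each of them $\|\nabla f\|\ge c(f-\min f)^\theta$ for some $c>0$ and $\theta\in(0,1)$. Then $f$ has exactly one minimizer.
\end{corollary}

\begin{proof}
The sublevel sets are compact, so $f-\min f$ satisfies the hypotheses of Corollary~\ref{Unique} for large $r$.
\end{proof}

Under (\L), the Taylor polynomial at a single point decides both minimality and the local homology of the set of minimizers.

\begin{corollary}
Let $f_1$ and $f_2$ vanish at $z$, be of class $C^r$, $r\ge2$, and satisfy \eqref{E2} near $z$. If $T^rf_1(z)=T^rf_2(z)$, then their zero sets have isomorphic local homology at $z$, and $z$ is a local minimizer of both functions or of neither.
\end{corollary}

\begin{proof}
The first assertion is contained in Theorem~\ref{Main}(ii). Suppose that $f_1(x_i)<0$ for some points $x_i\to z$. Follow the field of Lemma~\ref{Flow} backwards from $x_i$ for a small time $t$, and pass to a cluster point as $i\to\infty$. This gives a point $y_t$ with $\|y_t-z\|\le Ct$ and $f_1(y_t)\le-t^r$. Then $f_2(y_t)\le-t^r+o(t^r)<0$ for small $t$.
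\end{proof}

For polyhedra of low dimension, the parity condition is the only restriction.

\begin{corollary}
A nonempty compact polyhedron of dimension at most two is homeomorphic to the zero set of a nonnegative function satisfying {\rm(\L)} if and only if the link of each of its points has even Euler characteristic.
\end{corollary}

\begin{proof}
Necessity, in any dimension, is Theorem~\ref{Main}(ii). Conversely, such a polyhedron is homeomorphic to a real algebraic set \cite{AK,BD}. The sum of the squares of its equations satisfies (\L) by \cite{Loj}.
\end{proof}

The sets covered by Theorem~\ref{Main} need not be homeomorphic to analytic sets.

\begin{example}\label{Wild}
Let $a\colon\R\to\R$ be a $C^\infty$-function vanishing exactly on a Cantor set, and put
\[
f(t,x,y,z):=x^2y^2+(x-a(t))^2z^2+y^2z^2.
\]
We claim that $\|\nabla f\|\ge f^{3/4}$. Only derivatives in $x,y,z$ will be used, so we may treat $a$ as a constant. By the symmetry $(x,y,z)\mapsto(a-x,z,y)$, we may assume $|y|\ge|z|$. We may also assume $f>0$.

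If $y^4\le f$, the claim follows from $yf_y+zf_z\ge2f$. If $y^4>f$, then $x^2+z^2\le f/y^2<f^{1/2}<y^2$, and the claim follows from
\[
xf_x+zf_z=2f+2x(x-a)z^2\ge2f-x^2z^2-(x-a)^2z^2\ge f.
\]

The set of minimizers is
\[
\Sigma=\{y=z=0\}\cup\{x=z=0\}\cup\{x=a(t),\ y=0\}.
\]
Its non-manifold points form the two curves $x=0$ and $x=a(t)$ in the plane $y=z=0$. Their union is not locally contractible. In a polyhedron the non-manifold points form a subpolyhedron, so $\Sigma$ is not triangulable.
\end{example}

Example~\ref{Ex1}(iii) shows that Theorem~\ref{Main} and Corollary~\ref{Unique} fail in the class $C^{r-1,1}$, and that they fail in the class $C^r$ for every exponent in $(1-1/r,1)$. We finally show that \eqref{E2} cannot be weakened to \eqref{E1}.

\begin{proposition}\label{Flex}
Every nonempty compact polyhedron is homeomorphic, for some $n$ and $r$, to the zero set $\Sigma$ of a nonnegative $C^r$-function $f$ on $\R^n$ with $f\ge c\,\dist(\cdot,\Sigma)^r$ near $\Sigma$.
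\end{proposition}

\begin{proof}
For odd $q\ge5$, the function
\[
\phi_q(x,y):=(y^2-x^q)^2+x_+^{2q+1}\big(y-x_+^{q/2}\big)^2
\]
is of class $C^{2q}$ on $\R^2$. It vanishes exactly when $x\ge0$ and $y=x^{q/2}$. Put $v:=x_+^{q/2}$ and $d:=|y-v|$. On bounded sets we have
\begin{equation}\label{Phi}
\phi_q\ge y^4+x^{2q}\quad\text{if }x\le0,\qquad\phi_q\ge c\,d^8\quad\text{if }x>0.
\end{equation}
Indeed, for $x>0$ we have $\phi_q=d^2((y+v)^2+x^{2q+1})$, while $x^{2q+1}\ge cv^6$ and $d\le|y+v|+2v$. It follows that $x_-+d\le C\phi_q^{1/(2q)}$ on bounded sets.

Realize the polyhedron as a union $K$ of $s$ faces of the standard simplex in $\R^N$. Let $A_1,\dots,A_s$ be their affine hulls, so that the faces are the sets $A_l\cap[0,\infty)^N$. Take $q\ge s$, put $r:=2q$, and define on $\R^N\times\R^N$
\[
f(x,y):=\prod_{l=1}^s\dist(x,A_l)^2+\sum_{i=1}^N\phi_q(x_i,y_i).
\]
Then $\Sigma$ is the graph over $K$ of the locally Lipschitz map $x\mapsto((x_i)_+^{q/2})_i$. By Hoffman's error bound for linear systems \cite{Hoffman},
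\[
\dist(x,K)\le C\Big(\min_l\dist(x,A_l)+\sum_i(x_i)_-\Big).
\]
Together with the estimate for $\phi_q$, this gives $\dist(\cdot,\Sigma)\le Cf^{1/r}$ on bounded sets.
\end{proof}

\begin{example}
(i) The function $\phi:=\phi_5$ satisfies $x\phi_x+\frac52y\phi_y\ge10\phi$, and so $\|\nabla\phi\|\ge c\,\phi/\|(x,y)\|$. By \eqref{Phi}, both inequalities in \eqref{E1} hold near $0$ with $r=10$. Yet the set of minimizers of this $C^{10}$-function is homeomorphic to a half-line.

(ii) Let $a(x):=e^{-1/x}$ for $x>0$ and $a(x):=0$ otherwise. The function $f(x,y):=(y^2-a(x)^2)^2$ is of class $C^\infty$. With $d:=||y|-a(x)|\ge\dist((x,y),\Sigma)$, we have near $0$
\[
f\ge d^4,\qquad\|\nabla f\|\ge c\,|y^2-a^2|\,(|y|+a^2)\ge c'd^4.
\]
So \eqref{E1} holds with $r=5$. The set $\Sigma$ consists of three arcs meeting at $0$. It has no fundamental class, and its link at $0$ has odd Euler characteristic.
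\end{example}

\begin{remark}
(i) At an isolated minimizer $z$, the first inequality in \eqref{E1} does imply \eqref{E2}. As in \cite{Pham}, the Bochnak--{\L}ojasiewicz inequality \cite{BL} for $T^rf(z)$ gives $f(x)\le C\|x-z\|\,\|\nabla f(x)\|+o(\|x-z\|^r)$, and it remains to use $\|x-z\|\le Cf(x)^{1/r}$.

(ii) At non-isolated minimizers, even the two inequalities in \eqref{E1} are not equivalent, contrary to \cite[Theorem 3.2]{Pham}. The polynomial $f=3x^4-8x^3y^2+6x^2y^4$ has critical set $\{x=0\}$ and satisfies $f\ge x^4/3$. But $\|\nabla f\|=8|x|^{7/2}$ on the parabola $x=y^2$, so the second inequality fails for $r=4$. We have not used that theorem.

(iii) In dimension three and higher, real algebraic sets satisfy local conditions beyond Sullivan's \cite{AK2}. We do not know whether these follow from (\L).
\end{remark}

\end{document}
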